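# The Price of a Small Batch: Tight Sample Bounds for Adversarial Defenses and Transferable Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Głuch, Turan, Nagarajan and Pokutta showed that a task of VC-dimension $d$ can be defended against all attackers if queries arrive in batches of about $d/\epsilon^3$. They left the sample complexity of their schemes open. We determine the sample complexity of defenses in terms of $d$, the error $\epsilon$, the batch size $q$, and the attacker's number of samples $m$.

Let $k\approx7\epsilon q$ be the number of mistakes an attack has to cause. If $k\le d$, no amount of data protects against all attackers, and for large $m$ the defender needs $\Theta(md/k)$ samples. If $k=(1+\gamma)d$ for a constant $\gamma>0$, protection against all attackers costs $\Theta(d/\epsilon^{1+1/\gamma})$ samples. For large batches it costs $\Theta((d/\epsilon)\log(1/\epsilon))$. Our general bounds match up to absolute constants outside the window $d<k<2d$, and up to a constant rescaling of $\epsilon$ inside it. The small-batch lower bounds are transferable attacks on binary classification that use no cryptography. Finally, we identify the parameter that replaces $d$ for each individual class. For halfspaces in $\mathbb R^r$ it is $\lfloor r/2\rfloor$.

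## 1 Introduction

Głuch et al. (2025) model robustness as a protocol between an attacker, Alice, and a defender, Bob. In an *Adversarial Defense*, Bob publishes a classifier and receives a batch of queries. He must raise an alarm if the classifier errs on too many of them, and he must stay quiet on natural batches. In a *Transferable Attack*, Alice produces a natural-looking batch on which every bounded defender errs.

Their examples suggest that VC-dimension separates the two. Tasks of VC-dimension $d$ have a defense against unbounded attackers, while their attack relies on fully homomorphic encryption. However, that defense uses about $d/\epsilon^3$ samples and needs equally large batches, whereas the attack sends only $O(1/\epsilon)$ queries. This leaves open how small the batch can be, how much data the defender then needs, and how that amount depends on the attacker's data.

### 1.1 Our Contributions

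An attack on a batch of size $q$ must cause $k=\lfloor7\epsilon q\rfloor+1$ mistakes. Our main result gives the following threshold, together with the cost on each side of it.

> *A bounded amount of data defends all tasks of VC-dimension $d$ against all attackers exactly when $k>d$.*

| Mistakes $k$ | Attacker's samples | Samples the defender needs |
|---|---|---|
| $k\le d$ | unlimited | no bound suffices |
| $k\le d$ | $m\ge q/\epsilon$ | $\Theta(md/k)$ |
| $k=d+1$, with $d$ fixed | unlimited | $\Theta(1/\epsilon^{d+1})$ |
| $k=2d$ | unlimited | $\Theta(d/\epsilon^2)$ |
| $k=3d$ | unlimited | $\Theta(d/\epsilon^{3/2})$ |
| $k\ge2d\ln(1/\epsilon)$ | any number | $\Theta((d/\epsilon)\ln(1/\epsilon))$ |

*Table 1: Special cases of Theorem 1.*

**Transferable Attacks.** We construct attacks that fool computationally unbounded defenders holding $\Omega(d/k)$ times more data than the attacker. For $k\le d$ and $m\ge500q$, no attack on a task of VC-dimension $d$ improves on ours by more than a constant factor (Theorem 2).

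**Individual Classes.** For a fixed class, the ratio of the defender's data to the attacker's is asymptotically $\Theta(\lfloor\beta/k\rfloor)$. Here $\beta$ is a combinatorial parameter that we call the box dimension (Theorem 3).

**Resource Allocation Implications.** Głuch et al. propose a budget of $T^2$ against an attacker with budget $T$. In terms of samples, Theorem 1 shows that $O(m^2)$ suffices whenever $m\ge d/\epsilon$. It also shows that $\Omega(m^2)$ is necessary when $\epsilon$ and $q$ are constants and $m=\lceil d/\epsilon\rceil$.

## 2 Related Work

### 2.1 Defenses against Arbitrary Test Examples

The defense of Głuch et al. is built on the Rejectron algorithm of Goldwasser et al. (2020). Kalai and Kanade (2021) obtain rates $\tilde O(d/n)$ for abstention with $n$ training and $n$ test points, by considering the worst hypothesis consistent with the data. The upper bound in the last row of Table 1 is essentially theirs. Our first defense uses the same principle with an analysis for much smaller batches. The first row can already be seen from the class of $d$-element sets, which appears in the lower bounds of Goldwasser et al. To our knowledge, the other bounds in the table are new.

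Klivans et al. (2024) accept or reject a whole test set, which is i.i.d. and as large as the learner requests. Goel et al. (2023) and Edelman and Goel (2026) study sequential abstention, where each label is revealed after the prediction. Christiano et al. (2024) detect a single backdoor trigger drawn from the data distribution. None of these models gives the attacker a sample budget.

PAC learning needs $\Theta(d/\epsilon)$ samples (Hanneke, 2016), and Hanneke and Shaeiri (2026) show that robustness to a given set of perturbations costs no more. By contrast, the defenses studied here cost at least a logarithmic factor more at every batch size we consider.

### 2.2 Transferable Attacks

The attack of Głuch et al. uses $O(1/\epsilon)$ samples and fools circuits of size $\Omega(1/\epsilon^2)$, on a task with encrypted labels. Gluch, Goldwasser and Struss (2025) give an attack on a classification task from public-key encryption. They also prove a dichotomy between attacks and defenses at a quadratic gap in circuit size, and cryptographic sample separations for generative tasks. Our bounds are unconditional and are governed by the VC-dimension.

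### 2.3 Techniques

Hiding a few algebraically related points among random ones is the idea of the fuzzy vault of Juels and Sudan (2006). Our second defense combines the iterative filtering of Rejectron, the exchangeability argument of conformal prediction, and the minimax step of Głuch et al. Boxes generalize the stars of Hanneke and Yang (2015). They also resemble the patterns that define dp-rank in model theory (see Guingona and Hill, 2014).

## 3 Modeling

### 3.1 Learning

**Definition 1** (*Learning Task*). A learning task $\mathbb L$ on a finite domain $\mathcal X$ is a distribution over pairs $(\mathcal D,h)$, where $\mathcal D$ is a distribution on $\mathcal X$ and $h:\mathcal X\to\{0,1\}$. It is a *task for* a class $\mathcal H$ if $h$ is always the restriction to $\mathcal X$ of a member of $\mathcal H$. It has VC-dimension at most $d$ if some such $\mathcal H$ does.

We write $\mathrm{err}(f)=\mathbb P_{x\sim\mathcal D}[f(x)\ne h(x)]$. For $\mathbf x\in\mathcal X^q$ and $\mathbf y\in\{0,1\}^q$, we write $\mathrm{err}(\mathbf x,\mathbf y)$ for the fraction of indices with $y_i\ne h(x_i)$. A batch drawn from $\mathcal D^q$ is *natural*. Głuch et al. index tasks by input length. Our bounds do not involve the input length, so we omit that index.

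### 3.2 Resources

A party with budget $m$ is a randomized map that receives $m$ independent samples $(x,h(x))$ with $x\sim\mathcal D$. It may depend on $\mathbb L$, and its computation is unrestricted. Circuit size bounds the number of samples read, so our lower bounds also apply to the defender's circuit size. Our upper bounds concern samples only.

Throughout, $d\ge1$, $\epsilon$ is below a sufficiently small absolute constant, and $q\ge1/(14\epsilon)$. We set
$$k=\lfloor7\epsilon q\rfloor+1,\qquad \ell=\frac qk,\qquad\text{so that}\qquad \frac1{14\epsilon}\le\ell<\frac1{7\epsilon}.$$
Thus $\mathrm{err}(\mathbf x,\mathbf y)>7\epsilon$ means at least $k$ mistakes.

## 4 Adversarial Defenses and Transferable Attacks

The next two definitions are those of Głuch et al., with sample budgets and fixed confidence levels. Probabilities include the draw of $(\mathcal D,h)\sim\mathbb L$.

**Definition 2** (*Adversarial Defense*). Bob, with budget $N$, publishes a classifier $f$, receives $\mathbf x\in\mathcal X^q$, and outputs a bit $b$. He is an $(m,N)$-*Defense* if:

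1. **Correctness:** $\mathrm{err}(f)\le\epsilon$ with probability at least $0.9$.
2. **Completeness:** On a natural batch, $b=0$ with probability at least $0.9$.
3. **Soundness:** For every Alice with budget $m$ who chooses $\mathbf x$ after seeing $f$, the probability that $\mathrm{err}(\mathbf x,f(\mathbf x))>7\epsilon$ and $b=0$ is at most $0.1$.

We write $m=\infty$ if soundness holds for all budgets.

**Definition 3** (*Transferable Attack*). Alice, with budget $m$, outputs $\mathbf x\in\mathcal X^q$. She is an $(m,N)$-*Transferable Attack* if:

1. **Transferability:** For every Bob with budget $N$, his answers $\mathbf y$ satisfy $\mathrm{err}(\mathbf x,\mathbf y)>7\epsilon$ with probability at least $0.9$.
2. **Undetectability:** For every Bob with budget $N$, the probabilities of outputting $0$ on $\mathbf x$ and on a natural batch differ by at most $0.1$.

The original definition requires only error above $2\epsilon$. With our stronger requirement, *an $(m,N)$-Transferable Attack rules out an $(m,N)$-Defense*. Indeed, such a defense would output $0$ on the attack with probability at least $0.8$. Taking $\mathbf y=f(\mathbf x)$, soundness would then fail with probability at least $0.7$.

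## 5 Main Result

Let $N^*(d,\epsilon,q,m)$ be the least $N$ such that every task of VC-dimension at most $d$ has an $(m,N)$-Defense. Define
$$U=\frac{d\mu}{\epsilon}\Big(1+\frac{\ln(1/\epsilon)}{\ln\mu}\Big)\ \text{ with }\mu=2+\frac mq,\qquad W=q\big(\epsilon^{-\theta}-1\big)\ \text{ with }\theta=\frac d{k-d}.$$
If $m=\infty$, set $U=\infty$. If $k\le d$, set $W=\infty$ and $\theta=0$.

**Theorem 1** (*Main Theorem*). *There is an absolute constant $C$ such that for all $d,\epsilon,q$ as above and all $m\in\{0,1,\dots,\infty\}$,*
$$C^{-1}\min\{U,\;C^{-\theta}W\}\;\le\;N^*(d,\epsilon,q,m)\;\le\;C\min\{U,\;W\}.$$
*In particular, $N^*=\Theta(\min\{U,W\})$ whenever $k\le d$ or $k\ge2d$.*

*Proof (Sketch).* Each term corresponds to a defense. For $W$, Bob raises an alarm if some hypothesis consistent with his data disagrees with $f$ on $k$ queries. There are about $N^d$ error patterns, and a pattern with $k$ errors falls entirely inside a natural batch with probability about $(q/N)^k$. This explains both the threshold and the exponent.

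For $U$, the minimax theorem lets Bob assume that he knows Alice's strategy. He pools her batch with simulated attacks and with natural batches. He then repeatedly discards any large group of batches that a single consistent hypothesis declares harmful. A real attack is exchangeable with the simulated ones, which gives soundness. A natural batch is exchangeable with the natural ones, which gives completeness.

Both lower bounds come from one family of tasks, described next. The full proof is in Appendices A–D. ∎

## 6 Transferable Attacks without Cryptography

**Theorem 2** (*Optimal Transferable Attacks*). *If $k\le d$ and $m\ge500q$ is finite, some task of VC-dimension at most $d$ has an $(m,\Omega(U))$-Transferable Attack. No such task has an $(m,N)$-Transferable Attack with $N\ge CU$.*

*Proof (Sketch).* The ground truth is the indicator of a random hyperplane $P$ in $\mathbb F_p^{d+1}$. Most samples are uniform points outside $P$. With probability about $1/m$, a sample is instead a *hint*: a list of $q$ points, of which $k$ unmarked ones lie in $P$. Alice waits for a hint and sends its entries as her batch.

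Bob sees more hints than Alice, but many hyperplanes still explain everything he has seen. Distinct hyperplanes give pairwise independent labels, so a second-moment bound shows that his view is nearly uniform. He can therefore neither recognize the batch nor locate its positive points. See Appendices C and D. ∎

Consider the parameters of the encryption-based attack, where $q$ and $m$ are both $\Theta(1/\epsilon)$. By Theorem 2, fooling all defenders with $1/\epsilon^2$ samples becomes possible unconditionally at VC-dimension $\Theta(1/(\epsilon\ln(1/\epsilon)))$, and not below that order. This is consistent with the theorem of Głuch et al. that attacks imply a cryptographic primitive, because their primitive has oracle access to the task.

## 7 Classes with Adversarial Defenses

Theorem 1 concerns the worst class of a given VC-dimension. For a particular class, a smaller parameter sets the threshold.

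**Definition 4** (*Box Dimension*). A *$j$-box of width $L$* in $\mathcal H$ consists of disjoint $L$-element sets $A_1,\dots,A_j$ and a labeling $c$ of their union with the following property. For every $\tau\in A_1\times\dots\times A_j$, some member of $\mathcal H$ differs from $c$, within the union, exactly at the $j$ points of $\tau$. The *box dimension* $\beta(\mathcal H)$ is the largest $j\ge0$ for which there are $j$-boxes of every width.

One point from each part of a box of width 2 forms a shattered set, so $\beta$ is at most the VC-dimension. Let $N^*_{\mathcal H}(\epsilon,q,m)$ be the least $N$ such that every task for $\mathcal H$ has an $(m,N)$-Defense.

**Theorem 3** (*Every Class*). *Let $\mathcal H$ have finite VC-dimension and box dimension $\beta$, and let $q\ge C\beta\ln(\beta+2)$ for a large absolute constant $C$. There is $N_0=N_0(\mathcal H,\epsilon,q)$ such that for all finite $m\ge500q$,*
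$$\frac m{500}\Big\lfloor\frac\beta k\Big\rfloor\;\le\;N^*_{\mathcal H}(\epsilon,q,m)\;\le\;4000\,m\Big\lfloor\frac\beta k\Big\rfloor+N_0.$$
*Moreover, $N^*_{\mathcal H}(\epsilon,q,\infty)$ is finite if and only if $k>\beta$.*

**Lemma 1** (*Halfspaces*). *Affine halfspaces in $\mathbb R^r$ have box dimension $\lfloor r/2\rfloor$.*

The lower bound in Theorem 3 is again a Transferable Attack. Thus even linear classifiers admit attacks that fool defenders holding $\Omega(r/k)$ times more data, when $k\le r/2$. Both proofs are in Appendix E.

---

## A Preliminaries

Fix a class $\mathcal H$ on $\mathcal X$ of VC-dimension at most $d$, an ordering of $\mathcal H$, and a pair $(\mathcal D,h)$ with $h\in\mathcal H$. Let $V_n$ be the set of hypotheses consistent with the first $n$ samples. Let $\mathrm{mis}_n(s)$ be the largest number of mistakes that a member of $V_n$ makes on $s$ fresh points from $\mathcal D$. The next lemma is the classical double-sampling argument (see Blumer et al., 1989).

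**Lemma 2.** *If $n+s\ge d$ and $j>0$, then*
$$\mathbb P[\mathrm{mis}_n(s)\ge j]\le\Big(\frac{e(n+s)}d\Big)^d\Big(\frac s{n+s}\Big)^j.\tag{1}$$
*If $s\ge n\ge d$, then both $\mathbb E[\mathrm{mis}_n(s)]/s$ and $\mathbb E\max_{g\in V_n}\mathrm{err}(g)$ are at most $\eta(n):=5d\ln(en/d)/n$.*

*Proof.* Draw $n+s$ points and then choose the $s$ fresh positions uniformly. By the Sauer–Shelah lemma, the hypotheses have at most $(e(n+s)/d)^d$ different sets of error positions. A set of size at least $j$ consists only of fresh positions with probability at most $(s/(n+s))^j$. This proves (1).

Summing the tail bound for $s=n$ gives $\mathbb E[\mathrm{mis}_n(n)]\le d\log_2(2en/d)+2\le n\eta(n)$. The empirical error of $g$ on $s\ge n$ points, and also its true error, are averages of empirical errors on $n$ fresh points. A maximum of averages is at most the average of the maxima, so both claims follow. ∎

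Let $n_0=O((d/\epsilon)\ln(1/\epsilon))$ be the least $n\ge d$ with $\eta(n)\le\epsilon/100$. All our defenses train on at least $n_0$ samples and publish the first member $f$ of the resulting set $V$ of consistent hypotheses. Correctness then follows from Markov's inequality. Extra training samples only shrink $V$.

We say that $g$ *hits* a batch if $g$ and $f$ differ on at least $k$ of its entries. Soundness fails exactly when $h$ hits the batch and $b=0$.

**Fact 1.** *Let $J\subseteq[q]$ be a random $k$-set. Suppose no randomized rule can name an element of $J$ from Bob's view with probability above $\delta$. Then any set $Y\subseteq[q]$ computed from his view satisfies $|Y\triangle J|<k$ with probability at most $2\delta$.*

*Proof.* If $|Y\triangle J|<k$, then $|Y\cap J|>|Y|/2$. Consider the rule that names a uniform element of $Y$. ∎

## B Existence of Adversarial Defenses

**Lemma 3** (*Defense against All Attackers*). *If $k>d$, then $N^*(d,\epsilon,q,\infty)=O(W)$.*

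*Proof.* Bob outputs $1$ if and only if some $g\in V$ hits the batch. Since $h\in V$, soundness never fails, so it remains to prove completeness. Note that $W\ge q\theta\ln(1/\epsilon)\ge\ell d\ln(1/\epsilon)$, and hence $n_0=O(W)$.

**Case $q\ge n_0$.** Train on $n_0$ samples. If $g$ hits a natural batch, then $g$ or $f$ has empirical error above $3.5\epsilon$ on it. By Lemma 2 and Markov's inequality, this has probability at most $1/350$.

**Case $q<n_0$.** Put $j=k-d$ and $a_0=(eq/d)^\theta$. Since $q/d=\ell(1+1/\theta)$, we have $a_0\le e(e\ell)^\theta\le e\epsilon^{-\theta}$. Therefore $qa_0\le e(W+q)=O(W)$. For a large constant $K$, let $a=\lceil Ka_0\rceil$ and $n=(a-1)q$. Train on $\max\{n,n_0\}=O(W)$ samples.

With probability at least $0.99$, the classifier $f$ makes at most $z:=100q\eta(n)$ mistakes on a natural batch. Because $d\le d\ln(eq/d)=j\ln a_0\le j\ln a$,
$$z\le\frac{1000}a\Big(d\ln\frac{eq}d+d\ln a\Big)\le\frac{2000\,j\ln^2a}a.$$
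For large $K$ this gives $z\ln a\le j$, and in particular $z<k$. When $f$ makes at most $z$ mistakes, an alarm requires $\mathrm{mis}_n(q)\ge k-z$. By (1), the probability of this is at most
$$(eaq/d)^d\,a^{-(k-z)}=(a_0/a)^j\,a^z\le(e/K)^j\le0.01.\qquad∎$$

**Lemma 4** (*Pooling*). *Suppose $n\ge n_0$ and the integer $R\ge1$ satisfy, for every $(\mathcal D,h)$,*
$$\mathbb P\big[\mathrm{mis}_n(Rq)\ge Rk/2000\big]\le0.01.\tag{2}$$
*Then the task has an $(m,N)$-Defense with $N=n+(R-1)(m+q)$.*

*Proof.* Bob obtains $V$ and $f$ from his first $n$ samples. Consider the zero-sum game in which Alice chooses a map from $f$ and her samples to a batch, and Bob chooses a map from his samples and a batch to a bit. Bob's loss is
$$\mathbb P[b=1\text{ on a natural batch}]+\mathbb P[h\text{ hits Alice's batch and }b=0].$$
The game is finite. By the minimax theorem, it suffices to achieve loss at most $0.1$ against each fixed randomized Alice.

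Given a batch $\mathbf x$, Bob runs this Alice independently $R-1$ times on $f$, with fresh samples each time. He also draws $R-1$ natural batches. Together with $\mathbf x$, these form a pool of $2R-1$ batches, all initially unmarked. He repeats the following step for as long as possible.

> Take the first $g\in V$ that hits at least $R/25$ unmarked batches, and mark those batches.

He outputs $1$ if and only if $\mathbf x$ ends up marked. There are at most $50$ steps, and the procedure is symmetric in the batches of the pool.

Suppose $\mathbf x$ comes from Alice. Given $(\mathcal D,h)$ and the training sample, $\mathbf x$ and the simulated batches are $R$ i.i.d. batches, independent of the natural ones. At the end, $h\in V$ hits fewer than $R/25$ unmarked batches. By symmetry, $\mathbf x$ is one of them with probability at most $0.04$.

Suppose $\mathbf x$ is natural, so that the pool contains $R$ i.i.d. natural batches. Outside the event in (2), every $g\in V$ differs from $f$ on fewer than $Rk/1000$ of their entries. Each $g$ then hits fewer than $R/1000$ of these batches, so at most $R/20$ of them are ever marked. By symmetry, $\mathbf x$ is marked with probability at most $0.05+0.01$. The total loss is at most $0.1$. ∎

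**Lemma 5** (*Defense against Bounded Attackers*). *For finite $m$, $N^*(d,\epsilon,q,m)=O(U)$.*

*Proof.* Let $\Lambda=\ln(\mu/\epsilon)/\ln\mu\ge1$, so that $U=d\mu\Lambda/\epsilon$ and $\mu^\Lambda=\mu/\epsilon$. Since $\mu\Lambda\ge\ln(1/\epsilon)$, we have $n_0=O(U)$.

**Case $k\ge2d\Lambda$.** Here $\theta\le2d/k\le1/\Lambda$. Convexity gives $\mu^\lambda-1\le\lambda\mu$ for $\lambda\in[0,1]$, so
$$W\le q(\mu^{\theta\Lambda}-1)\le q\theta\Lambda\mu\le2\ell d\Lambda\mu\le U.$$
Lemma 3 applies.

**Case $k<2d\Lambda$.** For a large constant $K\ge4000$, let $R=\lceil Kd\Lambda/k\rceil=O(d\Lambda/k)$ and $n=\lceil\mu Rq\rceil$. Put $t=Rk/d\ge K\Lambda$. Then $n+Rq\le2\mu Rq\le2\mu td/\epsilon$. By (1), the probability in (2) is at most
$$\big(2et\,\mu^{\Lambda-t/2000}\big)^d\le\big(2et\,2^{-t/4000}\big)^d\le0.01.$$
Lemma 4, with $\max\{n,n_0\}$ training samples, gives $N=O(n_0+\mu Rq)=O(U)$. ∎

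## C Existence of Transferable Attacks

Let $p$ be a prime, let $\mathcal Z=\mathbb F_p^{d+1}$, and let $\mathcal P$ be the set of hyperplanes through the origin. Then $|\mathcal P|\ge p^d$. For uniform $u\in\mathcal Z$, the events $u\in P$ have probability $1/p$ and are pairwise independent.

The indicators $\mathbb 1_P$, together with the zero function, have VC-dimension at most $d$. Indeed, $d+1$ shattered points would lie in a common hyperplane, so one of them would lie in the span of the others. That point could not be the only one labeled $0$.

### C.1 Hiding a Hyperplane

Let $E\subseteq\{0,1\}^T$ be a nonempty set of strings, all of weight $w$. The *planted distribution* for $E$ is defined as follows. Draw $P\in\mathcal P$ and $\sigma\in E$ uniformly and independently. Then draw each $u_i$ uniformly from $P$ if $\sigma_i=1$, and from $\mathcal Z\setminus P$ otherwise. Set
$$M=|\mathcal P|\,|E|\,p^{-w}(1-1/p)^{T-w}.$$

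**Lemma 6** (*Hiding*).

1. *The planted $\mathbf u$ is within total variation distance $1/(2\sqrt M)$ of uniform on $\mathcal Z^T$.*
2. *Let $I$ be a set of $q$ positions, each carrying a $1$ in a $k/q$ fraction of the strings of $E$. For any rule that selects $i\in I$ from $\mathbf u$, we have $\mathbb P[\sigma_i=1]\le k/q+\sqrt{k/M}$.*

*Proof.* Say that $P$ *explains* $\mathbf u$ if $(\mathbb 1_P(u_i))_{i\le T}\in E$. All strings in $E$ have the same weight, so the planted pair $(P,\mathbf u)$ is uniform among the $M|\mathcal Z|^T$ pairs in which $P$ explains $\mathbf u$. Let $Z(\mathbf u)$ count the hyperplanes that explain $\mathbf u$, and let $Z_i(\mathbf u)$ count those that also contain $u_i$. Expectations below are over uniform $\mathbf u$.

Both counts are sums of pairwise independent indicators. Hence $\mathrm{Var}\,Z\le\mathbb EZ=M$, and $\mathrm{Var}\,Z_i\le\mathbb EZ_i=Mk/q$ for $i\in I$.

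The planted $\mathbf u$ has density $Z/M$. Its distance from uniform is therefore $\mathbb E|Z-M|/(2M)\le1/(2\sqrt M)$. The success probability of a selection rule is at most
$$\frac{\mathbb E\max_{i\in I}Z_i}M\le\frac kq+\frac1M\Big(\sum_{i\in I}\mathrm{Var}\,Z_i\Big)^{1/2}\le\frac kq+\sqrt{\frac kM}.\qquad∎$$

### C.2 The Attack

**Theorem 4.** *Let $m\ge500q$ be finite, and let $p=a\ell$ be a prime such that $2\le a\le2\mu$ and*
$$d\ln p\ge k\ln a+12k.\tag{3}$$
*Put $G=d\ln p/(k\ln a)\ge1$. Some task of VC-dimension at most $d$ has an $(m,N)$-Transferable Attack for every $N\le10^{-5}qaG$.*

*Proof.*

**Learning Task.** The domain is the disjoint union of $\mathcal Z$ and $\mathcal Z^q$. Elements of $\mathcal Z^q$ are called hints. Draw $P\in\mathcal P$ uniformly, and let $h$ be $1$ on $P$ and $0$ elsewhere, including on all hints. Let $Q_P$ be uniform on the $q$-tuples with exactly $k$ entries in $P$. With $\rho=5/m$, set
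$$\mathcal D=(1-\rho)\,\mathrm{Unif}(\mathcal Z\setminus P)+\rho\,Q_P.$$

**Definition of Alice.** She sends the entries of the first hint in her sample. If there is no hint, she sends an arbitrary batch.

**Setting of Parameters.** Let $\Delta=d\ln p-k\ln a-11k$, so $\Delta\ge k$ by (3). Let $t_0=\lfloor100\rho N\rfloor$. We claim that
$$2N/p\le\Delta/2\qquad\text{and}\qquad t_0\,k\ln(ea)\le\Delta/2.\tag{4}$$
Since $a\ge2$, we have $G\le\Delta/(k\ln a)+17\le19\Delta/k$. Together with $qa/p=k$, this gives the first inequality.

For the second, $qa\le4q+2m\le3m$ implies $t_0\le0.015\,G$. If $G\le34$, then $t_0=0$. Otherwise $G\le2\Delta/(k\ln a)$, and $\ln(ea)\le3\ln a$ gives $t_0k\ln(ea)\le0.09\Delta$.

**Bob's View.** Alice finds a hint with probability at least $1-e^{-5}>0.99$. A natural batch contains no hint with probability at least $1-\rho q\ge0.99$. At a cost of $0.01$ each, we may therefore draw the attack from $Q_P$ and the natural batch uniformly from $(\mathcal Z\setminus P)^q$.

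Condition on which of Bob's samples are hints. This is independent of $P$. By Markov's inequality, their number $t$ is at most $t_0$ except with probability $0.01$, and we assume so from now on.

All of Bob's labels are $0$. His sample and the batch thus amount to a vector $\mathbf u\in\mathcal Z^T$ with $T=N-t+(t+1)q$. It has a planted distribution, where $E$ consists of all strings with:

- zeros at his ordinary samples;
- exactly $k$ ones in each of his hints;
- exactly $k$ ones in the batch if it is an attack, and none if it is natural.

We have $\binom qkp^{-k}\ge a^{-k}$, $1-1/p\ge e^{-2/p}$, and $2q/p\le k$. For both kinds of batch, these bounds and (4) give
$$\ln M\ge d\ln p-(t+1)k\ln(ea)-2N/p\ge10k.$$
In particular, $M\ge10^4k$.

**Undetectability.** By Lemma 6, both views are within $0.005$ of uniform. Including the three exceptional events, Bob's advantage is at most $0.04$.

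**Transferability.** Let $J$ be the set of positions of the attack that lie in $P$. Let $Y$ be the set of positions where Bob answers $1$, so he makes $|Y\triangle J|$ mistakes. By Lemma 6 and Fact 1, this is less than $k$ with probability at most $2(1/\ell+0.01)$. Including two exceptional events, the failure probability is at most $0.04+2/\ell\le0.1$. ∎

### C.3 A Lower Bound for Every Batch Size

**Lemma 7.** $N^*(d,\epsilon,q,0)=\Omega((d/\epsilon)\ln(1/\epsilon))$.

*Proof.* Choose a prime $p\in[1/(2000\epsilon),1/(1000\epsilon)]$. The task is an equal mixture of two cases on $\mathcal Z$. In the first, $\mathcal D$ is uniform and $h=0$. In the second, $h=\mathbb 1_P$ for a uniform $P$, and $\mathcal D$ is uniform outside $P$. Alice sends a uniform batch.

Suppose a defense has budget $N\le dp\ln p/4$. Let $F$ be the event that $f$ equals $1$ on at most an $\epsilon$ fraction of $\mathcal Z$ and that $b=0$ on Alice's batch. In the first case her batch is natural, so correctness and completeness give $F$ conditional probability at least $0.6$.

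Apply Lemma 6 with $E=\{0^N\}$. Here $M\ge p^de^{-2N/p}\ge\sqrt p$, so for small $\epsilon$ Bob's samples in the two cases are within distance $0.01$. Thus $F$ has probability at least $0.59$ in the second case.

Fix $P$ and any $f$ that equals $1$ on at most an $\epsilon$ fraction of $\mathcal Z$. The number of mistakes on Alice's batch is binomial with mean $\lambda\ge(1/p-\epsilon)q\ge999\epsilon q\ge71$. By Chebyshev's inequality, it is at most $7\epsilon q$ with probability at most $4/\lambda\le0.06$. Soundness therefore fails with probability at least $0.53/2$, a contradiction. ∎

## D Main Theorem

*Proof of Theorem 1.* The upper bound follows from Lemmas 3 and 5.

For the lower bound, it suffices to treat finite $m$, because $N^*$ is nondecreasing in $m$ and $U\to\infty$ as $m\to\infty$. If $m<500q$, then $U=O((d/\epsilon)\ln(1/\epsilon))$ and Lemma 7 applies. So let $m\ge500q$.

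For small $\epsilon$ we have $\ell\ge e^{12}\epsilon^{-1/2}$. For $a\ge2$, condition (3) is then equivalent to $a\le a^*$, where
$$a^*=\infty\ \text{ if }k\le d,\qquad a^*=e^{-12}\big(\ell e^{-12}\big)^\theta\ \text{ if }k>d.$$
Every interval $[x,2x]$ with $x\ge1$ contains a prime, which justifies the choices of $p=a\ell$ below.

**Case $a^*\ge2\mu$.** Choose $a\in[\mu,2\mu]$. Theorem 4 gives an attack against budget
$$\Omega(qaG)=\Omega\Big(d\ell\mu\,\frac{\ln(\ell\mu)}{\ln(2\mu)}\Big)=\Omega(U).$$

**Case $4\le a^*<2\mu$.** Choose $a\in[a^*/2,a^*]$. Since $G\ge1$, Theorem 4 gives an attack against budget
$$\Omega(qa^*)=\Omega\big((14e^{12})^{-\theta}W\big).$$

**Case $a^*<4$.** Here $\epsilon^{-\theta/2}\le4e^{12}$, so $\theta\ln(1/\epsilon)=O(1)$. Since $q\theta=\ell d(1+\theta)$,
$$W=O\big(q\theta\ln(1/\epsilon)\big)=O\big((d/\epsilon)\ln(1/\epsilon)\big),$$
and Lemma 7 applies. ∎

*Proof of Theorem 2.* If $k\le d$, the first case above applies and gives the attack. The second statement follows from Lemma 5, since an attack and a defense with the same budgets cannot coexist. ∎

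## E Box Dimension

We use the following theorem of Erdős (1964). For fixed $j$ and $L$, a $j$-uniform hypergraph on $v$ vertices with no complete $j$-partite subhypergraph with parts of size $L$ has $o(v^j)$ edges.

**Lemma 8.** *For every $s$ and all sufficiently large $n$, depending only on $\mathcal H$ and $s$, we have $\mathbb P[\mathrm{mis}_n(s)>\beta]\le0.01$ for all $(\mathcal D,h)$ with $h\in\mathcal H$.*

*Proof.* Choose $L\ge2$ such that there is no $(\beta+1)$-box of width $L$. Deleting parts of a box leaves a box, so there is no $j$-box of width $L$ for any $j>\beta$.

Draw $n+s$ points. For $\beta<j\le s$, let $\mathcal E_j$ be the hypergraph on the positions whose edges are the error sets of hypotheses with exactly $j$ errors. Suppose it contains a complete $j$-partite subhypergraph with parts of size $L$. Any two vertices of this subhypergraph are separated by an edge, so they carry distinct points. These points form a $j$-box with $c=h$, which is impossible.

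Hence $|\mathcal E_j|=o((n+s)^j)$, uniformly over $h$ and the points. Choosing the fresh positions at random, as in Lemma 2, bounds the probability in question by
$$\sum_{\beta<j\le s}|\mathcal E_j|\Big(\frac s{n+s}\Big)^j=o(1).\qquad∎$$

*Proof of Theorem 3.*

**Upper Bound.** If $k>\beta$, use the test of Lemma 3, whose soundness never fails. Take $n\ge n_0$ so large that $q\eta(n)\le0.01$ and Lemma 8 holds with $s=q$. With probability at least $0.98$, $f$ makes no mistake on a natural batch and every $g\in V$ makes at most $\beta<k$. In that event there is no alarm. This defense works for $m=\infty$.

If $k\le\beta$, take $R=\lfloor2000\beta/k\rfloor+1$. Then $Rk/2000>\beta$, so Lemma 8 with $s=Rq$ gives (2). Lemma 4 applies, and $R-1\le4000\lfloor\beta/k\rfloor$.

**Learning Task.** For the lower bound, assume $\gamma:=\lfloor\beta/k\rfloor\ge1$. Let $N=\lfloor\gamma m/500\rfloor$ and $L=100(N+q)$. Take a $\gamma k$-box of width $L+\gamma L^k$ with labeling $c$. Keep $L$ points in each part, and call the union of these smaller parts $A$. Let $S$ consist of the remaining $\gamma L^k$ points of the first part.

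Split the smaller parts into $\gamma$ groups of $k$. Identify $S$ with the pairs consisting of a group and a choice of one point from each of its parts. The elements of $S$ serve as hints.

The domain is $A\cup S$. Draw $\tau$ by choosing one uniform point from each of the smaller parts. Let $h$ differ from $c$ exactly on $\tau$, so that $h$ is a restriction of a member of $\mathcal H$. With probability $1-\rho$, where $\rho=5/m$, a sample is uniform in $A$. Otherwise it is the hint describing $\tau$ on a uniformly chosen group.

**Definition of Alice.** Her first hint reveals $\tau$ on some group $i$. She draws a uniform batch from $A^q$. For each part of group $i$, she picks a uniform entry among those lying in that part, if there is one, and replaces it by the corresponding point of $\tau$. Let $J$ be the set of replaced positions.

**Alice Is a Transferable Attack.** Consider an ideal experiment in which Alice always receives a hint for a uniform group $i$. In it, Bob's labels come from $c$, and his hints for group $i$ are replaced by a fixed symbol. The real and ideal experiments can be coupled to agree outside three events, each of probability at most $0.01$:

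- Alice sees no hint, which has probability at most $e^{-5}$.
- Bob sees a hint for group $i$, which has probability at most $N\rho/\gamma$.
- A uniform point drawn for Bob's sample or for the batch lies in $\tau$, which has probability at most $(N+q)/L$.

In the ideal experiment, given $i$ and Bob's sample, the points of $\tau$ in group $i$ are independent and uniform in their parts. The batch is therefore uniform on $A^q$ and independent of his sample.

The experiment with a natural batch is also within $0.03$ of this view. To see this, draw an auxiliary uniform $i$, and replace the first event by the event that the batch contains a hint, which has probability at most $\rho q\le0.01$. Hence Bob's advantage is at most $0.06$.

Since $q\ge C\beta\ln(\beta+2)$, a Chernoff bound shows that with probability at least $0.99$ every part contains at least $200$ entries of the batch. Given $i$ and the ideal view, each replaced position is uniform among the entries of its part. On this event, no rule names an element of $J$ with probability above $1/200$.

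Outside the three coupling failures, the true labels of the batch differ from $c$ exactly on $J$. Apply Fact 1 to the set where Bob's answers differ from $c$. He makes fewer than $k$ mistakes with probability at most $0.03+0.01+0.01$.

Thus Alice is an $(m,N)$-Transferable Attack, and $N^*_{\mathcal H}\ge N+1\ge\gamma m/500$. Letting $m\to\infty$ proves that $N^*_{\mathcal H}(\epsilon,q,\infty)=\infty$ when $k\le\beta$. ∎

*Proof of Lemma 1.* Let $j=\lfloor r/2\rfloor$, and consider the points $(t,t^2,\dots,t^r)$ with $t\in\mathbb Z$. For integers $t_1,\dots,t_j$, the polynomial $\prod_i(t-t_i)^2-\frac12$ has degree at most $r$, and among the integers it is negative exactly at the $t_i$. This gives $j$-boxes of every width with $c=0$.

Conversely, take a $j$-box of width $L\ge3$, and represent all its halfspaces with strict inequalities. Delete one point from each part. On the remaining points, $c$ is the sign pattern of $\langle w_0,(x,1)\rangle$ for some $w_0$. Map each remaining point $x$ to $(x,1)/\langle w_0,(x,1)\rangle$. The images are distinct and lie in an affine space of dimension $r$.

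If the halfspace with vector $w$ differs from $c$ exactly on $\tau$, then $\langle w,\cdot\rangle$ is negative exactly on the images of $\tau$. So the $j(L-1)$ images have at least $(L-1)^j$ subsets of size $j$ that a hyperplane strictly cuts off. By Clarkson and Shor (1989), for fixed $j$ and $r$, any $v$ points in $\mathbb R^r$ have $O(v^{\lfloor r/2\rfloor})$ such subsets. Letting $L\to\infty$ gives $j\le\lfloor r/2\rfloor$. ∎

## F Future Directions

In the window $d<k<2d$, our bounds differ by a factor $C^{O(d/(k-d))}$. This does not affect the exponent of $1/\epsilon$, but it leaves the dependence on $d$ open when $k-d=o(d)$. The pooling defense uses the minimax theorem and a search over hypotheses, and we do not know whether its sample bound can be reached efficiently with an empirical risk minimization oracle. Finally, Theorem 3 locates the threshold for every class, but it does not determine the cost $N_0$ of defending a given class just above that threshold.
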